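# Determination of a structural break in a mean-reverting process from the fewest model fits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Likelihood methods date a break in the drift of a generalised Ornstein–Uhlenbeck process by refitting the model at every candidate date. We determine how many fits are needed. The process is recorded continuously on $[0,T]$, its periodic basis is bounded, and its parameters lie in a compact mean-reverting set. A fit reveals the sufficient statistics on both sides of one date.

Suppose that the shift has size $v$, that $Tv^2\to\infty$, and that the break fraction is bounded away from 0 and 1. With two pilot fits and $k$ adaptive fits, the smallest attainable error is of order $v^{-2}(Tv^2)^{2^{-\lfloor k/2\rfloor-1}}$. Hence $2\log_2\log(Tv^2)+O(1)$ fits are necessary and sufficient for the full-record rate. We also find the optimal order for parallel rounds of fits, and show that for a fixed shift the values of the profile likelihood alone suffice.

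Testing for a break at an unrestricted date $\tau$ can cost far more. If $v^2\min(\tau,T-\tau)\ge S$, where $\log T\le S=T^{o(1)}$, the minimax sum of error probabilities with $\kappa\log T/\log S$ fits tends to $(1-\kappa)_+$.

## 1. Introduction

### 1.1. Background

The Ornstein–Uhlenbeck (OU) process with a periodic mean-reverting level is a standard model for seasonal prices. Dehling, et al. (2010) estimated its drift, and Dehling, et al. (2014) tested the drift for a change.

Chen, Mamon and Nkurunziza (2016) estimated the change point $\tau$ by least squares and by maximum likelihood, and decided its existence with the Schwarz criterion. They give an error of order $1$ for a fixed shift, and of order $v^{-2}$ for a shift whose size $v$ shrinks slowly enough. Their methods fit the model at every candidate date. They point out that no way of obtaining the date in closed form, or in a few steps, is available.

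The order $v^{-2}$ is the classical limit for locating a discontinuity (Ibragimov and Has'minskii (1981)), so the room for improvement lies in the number of fits. The best result on this number that we know of is the optimistic search of Kovács, et al. (2020). It locates a change in a Gaussian mean with $O(\log T)$ evaluations of the objective function. We know of no lower bound on the number of such evaluations.

Other savings use different kinds of access to the data. Kaul, et al. (2019) fit few models but still scan all the observations. Lan, et al. (2009), Lu, et al. (2017) and Graf and Thuot (2026) economise on individual observations.

This paper makes three contributions. All concern a continuous record with a bounded periodic basis and parameters in a compact mean-reverting set.

Firstly, for a break away from the ends of the sample and large $N=Tv^2$, we find the optimal order of the error for every number of rounds and every number of fits per round. A closed-form recursion gives the upper bound. The lower bound covers all adaptive randomised procedures, even those that know both drift parameters. In particular, the rate $v^{-2}$ costs $2\log_2\log N$ sequential fits, up to an additive constant.

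Secondly, for a fixed shift, we reach the same count when a fit returns only the value of the profile likelihood.

Thirdly, we find the limiting minimax risk of testing for a break of strength $v^2\min(\tau,T-\tau)\ge S$, where $\log T\le S=T^{o(1)}$. Consistent testing takes $(1+o(1))\log T/\log S$ fits, and adaptivity does not reduce this number.

Repeated square-root reduction of an interval is the idea behind interpolation search in a random sorted table (Yao and Yao (1976); Perl, et al. (1978)). Related iterated logarithms arise in adaptive sparse recovery (Indyk, et al. (2011); Price and Woodruff (2013)). In our problem a query returns quadratic functionals of a dependent process, and the lower bound needs a coupling that matches all of them exactly. The geometric grid in our test follows Liu, et al. (2021) and Kovács, et al. (2020).

### 1.2. A motivating example

Let $X_t=v(t-\tau)_++W_t$, with $v$ known. If $s\le\tau\le t$, then $t-(X_t-X_s)/v$ estimates $\tau$ with an error of order $\sqrt{t-s}/v$. Reading $X$ at two new points, one on each side of this estimate, gives a much shorter bracket, and the step can be repeated.

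One new point is not enough, because the noise between $\tau$ and the end that has not moved is as large as before. Each square root therefore costs two readings. We shall show that the much richer output of an OU fit cannot do better.

Section 2 sets out the problem, and Section 3 collects the tools. Section 4 treats the location of the change point and Section 5 its existence. Section 6 concludes, and the proofs are in the appendices.

## 2. Description of the change-point problem with a limited number of fits

Let $V_t=(\varphi_1(t),\dots,\varphi_p(t),-X_t)'$, and suppose that

$$dX_t=\theta(t)'V_t\,dt+\sigma\,dW_t,\qquad X_0=x_0,\qquad 0\le t\le T. \tag{2.1}$$

Here $\theta(t)=\theta_1$ for $t<\tau$ and $\theta(t)=\theta_2$ for $t\ge\tau$, with $\theta_i=(\mu_i',a_i)'$. The law of $X$ is denoted by $P_\tau$. Put

$$\delta=\theta_2-\theta_1,\qquad v=|\delta|,\qquad N=Tv^2 .$$

**Assumption 1.** The functions $\varphi_1,\dots,\varphi_p$ are bounded, measurable, of period 1 and orthonormal in $L^2[0,1]$. They and the constants $\sigma>0$ and $x_0$ are fixed and known.

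**Assumption 2.** The parameters $\theta_1,\theta_2$, which may depend on $T$, lie in a known compact set $\Theta\subset\mathbb R^p\times(0,\infty)$ with non-empty interior.

Both assumptions hold throughout. Write

$$Q_{(s,t)}=\int_s^tV_uV_u'\,du,\qquad \tilde R_{(s,t)}=\int_s^tV_u\,dX_u,\qquad R_{(s,t)}=\int_s^tV_u\,dW_u .$$

The maximum likelihood estimator on $(s,t)$ is $\hat\theta_{(s,t)}=Q_{(s,t)}^{-1}\tilde R_{(s,t)}$. The profile log-likelihood of a break at $t$ is $\Pi(t)/(2\sigma^2)$, where

$$\Pi(t)=\tilde R_{(0,t)}'Q_{(0,t)}^{-1}\tilde R_{(0,t)}+\tilde R_{(t,T)}'Q_{(t,T)}^{-1}\tilde R_{(t,T)} .$$

A **fit at $t$** reveals $X_t$ and everything that enters this calculation:

$$\mathcal F(t)=\big(X_t,\;Q_{(0,t)},\;\tilde R_{(0,t)},\;Q_{(t,T)},\;\tilde R_{(t,T)}\big).$$

A procedure sees the data only through its fits. It may randomise, and it may do unlimited computation between fits. When a matrix or denominator in one of our procedures is not invertible, the output is arbitrary.

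## 3. Standard results and a new coupling bound

**Notation.** The positive constants $c$ and $C$ may change from line to line. Unless stated otherwise, they depend only on $\varphi=(\varphi_1,\dots,\varphi_p)'$, $\sigma$, $x_0$, $\Theta$ and the fraction $\varepsilon$ of Section 4. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable, $|I|$ for the length of an interval, and $\mathrm{TV}$ for the total variation distance between laws.

### 3.1. Moment bounds and the information in the full record

For $\theta=(\mu',a)'$, let

$$h_\theta(t)=\int_{-\infty}^te^{-a(t-u)}\mu'\varphi(u)\,du,\qquad \bar V=(\varphi',-h_\theta)'.$$

The limiting information matrix of Dehling, et al. (2010) is

$$\Sigma(\theta)=\int_0^1\bar V\bar V'\,dt+\operatorname{diag}\big(0,\dots,0,\sigma^2/(2a)\big).$$

It is continuous and positive definite, so its eigenvalues lie in $[c,C]$ on $\Theta$. Set $\Sigma_i=\Sigma(\theta_i)$. For an interval $I$ contained in regime $i$, define

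$$\Xi(I)=\sup_{[s,t]\subset I}\Big\{\big|Q_{(s,t)}-(t-s)\Sigma_i\big|+\big|R_{(s,t)}\big|\Big\}.$$

The next two bounds are routine. We prove them because we need uniformity in the parameters.

**Proposition 3.1.** *For every $q\ge2$, $\|\Xi(I)\|_q\le C_q|I|^{1/2}$.*

**Proposition 3.2.** *For $0\le\tau<\tau+h\le T$, $\mathrm{TV}(P_\tau,P_{\tau+h})\le Cv\sqrt h$.*

### 3.2. A new result on the information outside a gap

**Proposition 3.3.** *Let $h>0$ and $g\ge1$. Let $J\subset[0,T]$ be an open interval whose closure contains $[\tau,\tau+h+g]$, with $|J|\ge2(h+g)$. Then the laws of $\{\mathcal F(t):t\notin J\}$ under $P_\tau$ and $P_{\tau+h}$ differ in total variation by at most*

$$C\left\{\frac{v(h+1)}{\sqrt{|J|}}+e^{-cg}\right\}. \tag{3.1}$$

The long part of $J$ may lie on either side of the break. This is the source of the factor 2 in our count.

We use the proposition as follows. Let $E$ be an event determined by a procedure's random seed and its fits up to some step. Suppose that on $E$ none of these fits lies in $J$. Then $E$ is determined by the seed and $\{\mathcal F(t):t\notin J\}$, so (3.1) bounds $|P_\tau(E)-P_{\tau+h}(E)|$.

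## 4. Two methods for locating the change point, and their optimality

In this section $v>0$. Fix $\varepsilon\in(0,1/4]$ and put $b=\varepsilon T$.

An **$(r,m)$-procedure** makes two pilot fits, at $b$ and $T-b$, followed by $r$ rounds of at most $m$ fits each. The positions in a round may depend on all earlier results. Thus $k$ sequential fits form a $(k,1)$-procedure. Define

$$\rho(r,m)=v^{-2}\max\Big\{1,\;N^{2^{-r-1}}m^{-1+2^{-r}}\Big\}\qquad(m\ge2),$$

$$\rho(k,1)=v^{-2}\max\Big\{1,\;N^{2^{-\lfloor k/2\rfloor-1}}\Big\}.$$

### 4.1. Interpolation method

From the pilot fits, compute

$$\hat\delta=\hat\theta_{(T-b,T)}-\hat\theta_{(0,b)},\qquad \hat v=|\hat\delta|,\qquad \bar\theta=\tfrac12\big(\hat\theta_{(0,b)}+\hat\theta_{(T-b,T)}\big).$$

Let $G(t)=\hat\delta'(\tilde R_{(0,t)}-Q_{(0,t)}\bar\theta)$. Let $\hat\beta_1$ and $\hat\beta_2$ be the slopes of the chords of $G$ over $[0,b]$ and $[T-b,T]$. On the initial bracket $[b,T-b]$, put

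$$\Gamma(t)=\frac{2G(t)-(\hat\beta_1+\hat\beta_2)t}{\hat\beta_2-\hat\beta_1}. \tag{4.1}$$

Extend $\Gamma$ continuously to $\mathbb R$, with slope $-1$ to the left of this bracket and slope $+1$ to its right. A value of $\Gamma$ costs one fit inside the initial bracket and none outside it.

The function $\Gamma$ is close to $|t-\tau|$ plus a constant. Accordingly, let $\operatorname{Int}(s,t)$ be the point of $[s,t]$ nearest to

$$\frac{s+t}{2}+\frac{\Gamma(s)-\Gamma(t)}{2}. \tag{4.2}$$

Choose $K\ge1$ and $m\ge2$. Start from $\hat\tau_0=\operatorname{Int}(b,T-b)$ and $\ell_0=T$. For $j=1,\dots,r$, proceed as follows.

1. Set $H_j=K2^{r-j}\sqrt{\ell_{j-1}}/\hat v$ and $\ell_j=\max\{2H_j/(m-1),\,K^2/\hat v^2\}$.
2. Evaluate $\Gamma$ on the grid $\hat\tau_{j-1}-H_j+i\ell_j$, $i=0,\dots,m-1$.
3. Take a grid point where $\Gamma$ is smallest, and let $[s_j,t_j]$ be the interval spanned by it and its neighbours in the grid.
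4. Set $\hat\tau_j=\operatorname{Int}(s_j,t_j)$.

For $m=2$, each round simply applies (4.2) to two new points.

**Proposition 4.1.** *For all $\tau\in[\varepsilon T,(1-\varepsilon)T]$, $r\ge0$, $m\ge2$ and $K\ge1$,*

$$P_\tau\big(|\hat\tau_r-\tau|>K^3\rho(r,m)\big)\le C\,(K^{-2}+N^{-1}).$$

*Taking $r=\lfloor k/2\rfloor$ and $m=2$ gives a $(k,1)$-procedure that satisfies the same bound with $\rho(k,1)$.*

**Remark 1.** For shrinking shifts, this result needs only $Tv^2\to\infty$, once $\varepsilon$ is known. Remark 1 of Chen, Mamon and Nkurunziza (2016) asks that $Tv^2$ exceed a positive power of $T$.

### 4.2. Profile-likelihood method

The second method uses only values of $\Pi$ and does not need $\varepsilon$. For $\vartheta=(\theta_1,\theta_2,s)$ and $0<x<1$, let

$$F_\vartheta(x)=s\,\theta_1'\Sigma_1\theta_1+(1-s)\,\theta_2'\Sigma_2\theta_2-\delta'A(A+B)^{-1}B\,\delta, \tag{4.3}$$

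where

$$(A,B)=\begin{cases}\big((s-x)\Sigma_1,\ (1-s)\Sigma_2\big),&x\le s,\\ \big(s\Sigma_1,\ (x-s)\Sigma_2\big),&x\ge s.\end{cases}$$

For large $T$, put $\varepsilon_T=1/\log T$, $L=T^{2/3}$ and $r=\lceil\log_2\log T\rceil$.

1. Evaluate $\Pi(xT)$ at the nodes $x=i\varepsilon_T/(2p+3)$ and $x=1-i\varepsilon_T/(2p+3)$, for $i=1,\dots,2p+3$.
2. Let $\tilde\vartheta\in\Theta^2\times[\varepsilon_T,1-\varepsilon_T]$ minimise the largest value of $|\Pi(xT)/T-F_{\tilde\vartheta}(x)|$ over the nodes. Call its last coordinate $\tilde s$, and put $\tilde\tau=\tilde sT$.
3. Take $G=-\Pi$. Let $\hat\beta_1,\hat\beta_2$ be its chord slopes over $[\tilde\tau-2L,\tilde\tau-L]$ and $[\tilde\tau+L,\tilde\tau+2L]$. Define $\Gamma$ by (4.1) on $[\tilde\tau-L,\tilde\tau+L]$, and extend it as before.
4. Put $\hat\tau_0=\operatorname{Int}(\tilde\tau-L,\tilde\tau+L)$. With $H_j=4^{r-j+1}\exp(2^{r-j})$, put $\hat\tau_j=\operatorname{Int}(\hat\tau_{j-1}-H_j,\hat\tau_{j-1}+H_j)$ for $j=1,\dots,r$.

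**Proposition 4.2.** *Fix $\theta_1\ne\theta_2$ and $s\in(0,1)$, and let $\tau=sT$. This method uses at most $2\lceil\log_2\log T\rceil+4p+10$ values of $\Pi$, and $\hat\tau_r-\tau=O_p(1)$ as $T\to\infty$.*

### 4.3. Optimality of the two methods

**Proposition 4.3.** *For every $\alpha\in(0,1)$ there is a $c_\alpha>0$ with the following property. Let $\theta_1,\theta_2\in\Theta$, $N\ge1$, $r\ge0$ and $m\ge1$. Every estimator $\hat\tau$ produced by an $(r,m)$-procedure, even one that knows $\theta_1$ and $\theta_2$, satisfies*

$$\frac3T\int_{T/3}^{2T/3}P_\tau\big(|\hat\tau-\tau|\le c_\alpha\,\rho(r,m)\big)\,d\tau\le\alpha .$$

The bound holds for every pair of regimes, and $c_\alpha$ does not depend on the budget. For a fixed shift, the optimal error is therefore of order $T^{1/2}$ for $k=0,1$, of order $T^{1/4}$ for $k=2,3$, of order $T^{1/8}$ for $k=4,5$, and so on.

Now let $N\to\infty$. Say that a sequence of budgets $(r,m)$ *attains the full rate* if, for every $\alpha>0$, there are $(r,m)$-procedures such that

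$$\limsup P_{sT}\big(|\hat\tau-sT|>C_{\alpha,s}\,v^{-2}\big)\le\alpha$$

for each $s\in[\varepsilon,1-\varepsilon]$ and some finite $C_{\alpha,s}$.

**Corollary 4.1.** *Let $N\to\infty$.*

*(i) The budgets $(k,1)$ attain the full rate if and only if $k\ge2\log_2\log N-O(1)$.*

*(ii) For fixed $r\ge1$, the budgets $(r,m)$ attain it if and only if $\liminf\, m\,N^{-1/(2^{r+1}-2)}>0$.*

*Proof.* Each condition says that $v^2\rho$ stays bounded, which is sufficient by Proposition 4.1. Suppose instead that $v^2\rho\to\infty$ along a subsequence and that the full rate is attained. Take $\alpha=1/3$. By Fatou's lemma, the average in Proposition 4.3 has lower limit at least $2/3$ along that subsequence, a contradiction. ∎

**Remark 2.** For a fixed shift, one round after the pilot needs of order $T^{1/2}$ fits. Two rounds need $T^{1/6}$, and three rounds need $T^{1/14}$. Since $\Pi(t)$ is a function of $\mathcal F(t)$, the count in Proposition 4.2 is also optimal up to an additive constant.

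## 5. Deciding the existence of a change point

We now leave the date unrestricted. For a strength $S=S_T$, consider

$$\mathrm H_0:\ \theta_1=\theta_2\qquad\text{versus}\qquad \mathrm H_1:\ v^2\min(\tau,T-\tau)\ge S,$$

with all parameters in $\Theta$. Define the minimax risk

$$\mathcal R_T(k)=\inf\Big\{\sup_{\mathrm H_0}P(\text{reject})+\sup_{\mathrm H_1}P(\text{accept})\Big\}.$$

The infimum runs over all adaptive randomised tests that make at most $k$ fits in total.

**Proposition 5.1.** *Suppose that $S\ge\log T$ and $\log S=o(\log T)$. If $k\log S/\log T\to\kappa\in[0,\infty]$, then*

$$\mathcal R_T(k)\longrightarrow(1-\kappa)_+ .$$

*The limit is the same if all positions must be chosen before any fit is seen.*

The Schwarz penalty is of order $\log T$. At that strength, consistent testing needs $(1+o(1))\log T/\log\log T$ fits. This is exponentially more than is needed to date a break known to lie away from the ends.

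**Remark 3.** The proofs for Sections 4 and 5 use the OU dynamics only through Propositions 3.1–3.3 and the stated properties of $\Sigma$. These also hold for $dX_t=\theta(t)\,dt+\sigma\,dW_t$, with $V\equiv1$, $\Sigma=1$ and $\Theta$ a compact interval. Proposition 3.3 is then immediate, because only the Gaussian increment over $J$ changes, and its mean moves by $vh$. Our results therefore also cover the continuous-time version of the Gaussian model of Kovács, et al. (2020).

## 6. Conclusion

For a break away from the ends of the sample, the exhaustive likelihood scan can be reduced to $2\log_2\log(Tv^2)+O(1)$ fits without loss of rate, and no further. Over the range of strengths in Proposition 5.1, detecting a break at an unrestricted date takes $(1+o(1))\log T/\log S$ fits.

We have counted fits, which is different from running time. Computing one fit from raw data takes a pass through the record, so the count matters when cumulative statistics are stored or when each fit is charged separately. We have not optimised the multiplicative constants in Section 4, and we have not treated the discretised sums that arise from a fixed sampling interval.

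## Appendix A. Proofs of Propositions 3.1–3.3

*Proof of Proposition 3.1.* Since $a_i\ge c$, the process $X$ is Gaussian with uniformly bounded mean and variance. The Burkholder–Davis–Gundy inequality then gives the bound for $R$. If $|I|\le1$, the term involving $Q$ has norm at most $C_q|I|$.

Let $|I|>1$. On $I$, write $X=h_{\theta_i}+U$ and $a=a_i$, so that $dU=-aU\,dt+\sigma\,dW$. Each entry of $Q_{(s,t)}-(t-s)\Sigma_i$ is a sum of terms of three kinds:

- the integral of a bounded periodic function of mean zero, which is bounded;
- $\int_s^tfU\,du$, with $f$ bounded and periodic;
- $\int_s^t\big(U^2-\sigma^2/(2a)\big)\,du$.

Put $\tilde f(t)=\int_t^\infty e^{-a(u-t)}f(u)\,du$. Itô's formula gives

$$\int_s^tfU\,du=\tilde f(s)U_s-\tilde f(t)U_t+\sigma\int_s^t\tilde f\,dW,$$

$$\int_s^t\Big(U^2-\frac{\sigma^2}{2a}\Big)du=\frac{U_s^2-U_t^2}{2a}+\frac\sigma a\int_s^tU\,dW .$$

The stochastic integrals are bounded as before. Splitting $I$ into unit intervals gives $\|\sup_IU^2\|_q\le C_q|I|^{1/q}$, which controls the boundary terms. ∎

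*Proof of Proposition 3.2.* By Girsanov's theorem, the Kullback–Leibler divergence equals

$$\frac1{2\sigma^2}\int_\tau^{\tau+h}E(\delta'V_t)^2\,dt\le Cv^2h.$$

Pinsker's inequality completes the proof. ∎

*Proof of Proposition 3.3.* We hide a small discrepancy in the fluctuations of a long sum, as in classical couplings of random walks (see Lindvall (1992)). If $|J|\le200$, then $g\le100$, and (3.1) exceeds 1 for large $C$. So assume that $|J|>200$.

For a path $\omega$, put

$$\mathcal A(\omega)=\Big(\int_0^T\varphi\,d\omega,\ \int_0^T\varphi\,\omega\,dt\Big),\qquad \mathcal B(\omega)=\int_0^T\omega^2\,dt,\qquad \mathcal O(\omega)=\big(\omega|_{J^c},\mathcal A(\omega),\mathcal B(\omega)\big).$$

Define $\int\varphi\,d\omega$ as the limit along step functions that converge geometrically fast to $\varphi$ in $L^2$. Then $\mathcal A$ is linear on a linear space of paths that has full measure and contains the Sobolev space $H^1$.

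The integral $\int_s^tX\,dX$ equals $\{X_t^2-X_s^2-\sigma^2(t-s)\}/2$. For $t\notin J$, one of $(0,t)$ and $(t,T)$ is disjoint from $J$, and the remaining integrals over the other follow by subtraction from the totals. Hence $\{\mathcal F(t):t\notin J\}$ is a function of $\mathcal O(X)$, and it suffices to compare the laws of $\mathcal O$.

*Step 1: confining the effect of the shift.* Let $X$ and $X^*$ solve (2.1) with the same $W$, and with breaks at $\tau$ and $\tau+h$ respectively. The difference $D=X^*-X$ vanishes up to time $\tau$ and satisfies

$$\dot D=-a_1D-\delta'V_t\ \text{ on }(\tau,\tau+h),\qquad \dot D=-a_2D\ \text{ afterwards},$$

where $V$ is formed from $X$. Thus $D$ is a function of $X|_{[\tau,\tau+h]}$, and

$$\|D_t\|_2+\|\dot D_t\|_2\le Cv\,e^{-c(t-\tau-h)_+}. \tag{A.1}$$

Let $t^*=\tau+h+g$ and $x_t=\min\{1,(t^*-t)_+\}D_t$. Then $x\in H^1$ is supported in $[\tau,t^*]$ and also satisfies (A.1).

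The process $X+x$ solves the same equation as $X^*$, with $W$ replaced by

$$W_t-\sigma^{-1}\int_0^tD_u\mathbf 1_{[t^*-1,t^*]}(u)\,du.$$

Given the past at time $t^*-1$, this is a deterministic Cameron–Martin shift. Therefore

$$\mathrm{TV}(X^*,X+x)\le C\,E|D_{t^*-1}|\le Ce^{-cg}. \tag{A.2}$$

*Step 2: matching the linear statistics.* One component of $J\setminus[\tau,t^*]$ has length at least $|J|/4$. Within it, choose disjoint open intervals $I_1,I_2$ of length $2n$, where $n=\lfloor|J|/16\rfloor$. On both intervals $X$ follows a single regime, whose reversion speed we call $a$.

For compactly supported $f\in H^1$, write $\bar f(t)=\sum_{j\in\mathbb Z}f(t+j)$. Since $\varphi$ is periodic, $\mathcal A(f)$ depends only on $\bar f$. Let $u_1$ be the left end of $I_1$, and define

$$\Lambda(t)=\frac1{2n-1}\sum_{j=1}^{2n-1}\big(1-|t-u_1-j|\big)_+,\qquad y=\Lambda\,\bar x .$$

The function $\Lambda$ vanishes outside $I_1$, and it satisfies $\bar\Lambda\equiv1$ and $|\Lambda|,|\dot\Lambda|\le1/n$. Hence $\bar y=\bar x$, so that $\mathcal A(y)=\mathcal A(x)$. By (A.1),

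$$\|y_t\|_2+\|\dot y_t\|_2\le Cv(h+1)/n. \tag{A.3}$$

Condition on $X$ outside $I_1$. This fixes $x$ and $y$. On $I_1$, the process $X$ is then a known function plus a centred Gaussian bridge $Z$ that is independent of the conditioning.

For deterministic $y\in H^1$ vanishing outside $I_1$, this independence and the Cameron–Martin formula give

$$\mathrm{TV}(Z,Z-y)=\mathrm{TV}(X,X-y)\le\frac1{2\sigma}\Big\{\int(\dot y+ay)^2\,dt\Big\}^{1/2}.$$

Averaging over the conditioning and using (A.3), we obtain

$$\mathrm{TV}(X+x,\;X+x-y)\le Cv(h+1)/\sqrt n. \tag{A.4}$$

*Step 3: matching the quadratic statistic.* The paths $X+x-y$ and $X$ agree outside $J$ and have the same value of $\mathcal A$. Their values of $\mathcal B$ differ by

$$z=\int\big\{2X(x-y)+(x-y)^2\big\}\,dt .$$

This variable depends only on $X$ outside $I_2$. Since $v\le C$ and $h+1\le Cn$, the bounds (A.1) and (A.3) give $E|z|\le Cv(h+1)$.

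Let $\psi(t)=\sin(\pi t)\mathbf 1_{[0,2]}(t)$, so that $\bar\psi=0$ and $\int\psi^2=1$. Let $\psi_1,\dots,\psi_n$ be its translates to the $n$ blocks of length 2 in $I_2$. Put

$$\lambda=\sigma\Big\{\int(\dot\psi+a\psi)^2\Big\}^{-1/2}\ge c,\qquad \xi_i=\frac\lambda\sigma\int(\dot\psi_i+a\psi_i)\,dW,\qquad X^\perp=X-\lambda\sum_i\xi_i\psi_i .$$

The $\xi_i$ are independent standard normal variables. The process $X^\perp$ solves (2.1) driven by $W$ with these $n$ coordinates removed, so it is independent of them.

Since $\mathcal A(\psi_i)=0$, the quantities $X|_{J^c}$, $\mathcal A(X)$ and $z$ are functions of $X^\perp$. Moreover,

$$\mathcal B(X)=\lambda^2\sum_{i=1}^n(\xi_i+b_i)^2+b_0,$$

where $b_0,\dots,b_n$ are functions of $X^\perp$.

Given $X^\perp$, rotation invariance shows that the sum is a $\chi^2_{n-1}$ variable plus an independent variable. The $\chi^2_{n-1}$ density is unimodal and bounded by $C/\sqrt n$. Adding $z$ to $\mathcal B(X)$ therefore changes its conditional law by at most $C|z|/\sqrt n$. Thus

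$$\mathrm{TV}\big(\mathcal O(X+x-y),\mathcal O(X)\big)\le Cv(h+1)/\sqrt n. \tag{A.5}$$

Adding (A.2), (A.4) and (A.5) proves (3.1). ∎

## Appendix B. Proofs of Propositions 4.1–4.3

### B.1. Preliminaries for the two methods

For either method, define

$$e(t)=\Gamma(t)-\Gamma(\tau)-|t-\tau|,\qquad e^*(u)=\sup_{|t-\tau|\le u}|e(t)|,$$

$$\Xi_\tau(u)=\Xi\big([\tau-u,\tau]\cap[0,T]\big)+\Xi\big([\tau,\tau+u]\cap[0,T]\big).$$

If $\tau$ lies in the initial bracket, then $e$ is constant on each side of that bracket. If $s\le\tau\le t$, then (4.2) equals $\tau+\{e(s)-e(t)\}/2$. Consequently,

$$|\operatorname{Int}(s,t)-\tau|\le e^*(t-s). \tag{B.1}$$

### B.2. Proof of Proposition 4.1

Let $\Xi_0=\Xi([0,b])+\Xi([T-b,T])$, and let $\mathcal E=\{\Xi_0\le c_0bv\}$ for a small constant $c_0$. By Proposition 3.1, $P_\tau(\mathcal E^c)\le C/N$.

On $\mathcal E$, both pilot matrices have eigenvalues at least $cb$, and each pilot estimator is within $v/4$ of its target. Hence $v/2\le\hat v\le2v$, and

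$$\hat\beta_2-\hat\beta_1=\frac{\hat\delta'\big(Q_{(0,b)}+Q_{(T-b,T)}\big)\hat\delta}{2b}\ge cv^2 .$$

Within regime $i$ we have $\tilde R=Q\theta_i+\sigma R$. Put $\beta_i=\hat\delta'\Sigma_i(\theta_i-\bar\theta)$. On $\mathcal E$, every interval $[s,t]$ in regime $i$ satisfies

$$|G(t)-G(s)-\beta_i(t-s)|\le Cv\,\Xi([s,t]).$$

In particular, $|\hat\beta_i-\beta_i|\le Cv\,\Xi_0/b$. Substitution in (4.1) gives

$$e^*(u)\le Cv^{-1}\big\{\Xi_\tau(u)+\min(u,T)\,\Xi_0/b\big\}.$$

By Proposition 3.1, therefore,

$$E\big[e^*(u)^2\mathbf 1_{\mathcal E}\big]\le Cu/v^2\qquad(u>0). \tag{B.2}$$

Let $\bar\ell_j$ be the deterministic lengths obtained by putting $v/2$ in place of $\hat v$ in the recursion. Induction gives $\ell_j\le\bar\ell_j\le16\ell_j$ on $\mathcal E$. Consider the inequalities

$$e^*(2\bar\ell_{j-1})\le\frac{K2^{r-j}\sqrt{\bar\ell_{j-1}}}{8v}\qquad(j=1,\dots,r+1), \tag{B.3}$$

$$e^*(u)\le u/4\qquad\text{for all }u\ge K^2/(4v^2). \tag{B.4}$$

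By (B.2), the $j$th inequality in (B.3) fails on $\mathcal E$ with probability at most $C4^{j-r}K^{-2}$. For (B.4), put $u_i=2^iK^2/(4v^2)$. The event $\mathcal E\cap\{e^*(2u_i)>u_i/4\}$ has probability at most $C2^{-i}K^{-2}$. Summing over $j$ and $i\ge0$, we find that $\mathcal E$, (B.3) and (B.4) all hold with probability at least $1-C(K^{-2}+N^{-1})$. We work on this event.

We claim that the $j$th bracket contains $\tau$ and has length at most $2\ell_j$. This is true for $j=0$. If it is true for $j-1$, then (B.1) and (B.3) give $|\hat\tau_{j-1}-\tau|\le H_j$. So $\tau$ lies in the span of the $j$th grid.

By (B.4), the grid point nearest to $\tau$ has $\Gamma-\Gamma(\tau)\le3\ell_j/4$. Every grid point farther than $\ell_j$ from $\tau$ has $\Gamma-\Gamma(\tau)>3\ell_j/4$. The minimiser is therefore within $\ell_j$ of $\tau$, which proves the claim.

It remains to bound the last bracket. Put $\lambda_j=v^2\bar\ell_j/4$. Then $\lambda_0=N/4$, and at each step either $\lambda_j=K^2$ or

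$$\lambda_j\le4K2^{r-j}\sqrt{\lambda_{j-1}}/m .$$

Iterate from the last index at which $\lambda_j=K^2$, or from $0$ if there is none. Since $\prod_{i\ge0}(4K2^i)^{2^{-i}}=64K^2$, we get

$$\lambda_r\le64K^2\max\big\{K^2,\;N^{2^{-r}}m^{-2+2^{1-r}}\big\}.$$

Finally, (B.1) and (B.3) with $j=r+1$ give

$$|\hat\tau_r-\tau|\le\frac{K\sqrt{\lambda_r}}{8v^2}\le K^3\rho(r,m).$$

The sequential statement follows because $\rho(\lfloor k/2\rfloor,2)\le\rho(k,1)$. ∎

### B.3. Proof of Proposition 4.2

The method uses at most $(4p+6)+4+2r$ values. In this proof, constants may also depend on the true triple $\vartheta$. Put $d=p+1$.

*Step 1: the preliminary estimate.* Replace $Q/T$ and $\tilde R/T$ by their deterministic approximations from Proposition 3.1, and use the identity

$$(A\theta_1+B\theta_2)'(A+B)^{-1}(A\theta_1+B\theta_2)=\theta_1'A\theta_1+\theta_2'B\theta_2-\delta'A(A+B)^{-1}B\delta .$$

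This turns $\Pi(xT)/T$ into $F_\vartheta(x)$. The approximation errors are $O_p(T^{-1/2})$, and at the nodes the inverse matrices have norm $O_p(\log T)$. So at every node

$$\Pi(xT)/T-F_\vartheta(x)=O_p(\zeta_T),$$

where $\zeta_T$ denotes $T^{-1/2}$ times a fixed power of $\log T$ that may change below. For large $T$ the true triple is a candidate in the minimisation. Hence $F_{\tilde\vartheta}-F_\vartheta=O_p(\zeta_T)$ at the nodes.

On each side of its break, a function (4.3) is a ratio of polynomials of degree at most $d$. On that side, its denominator $\det(A+B)$ lies in $[c\varepsilon_T^d,C]$.

On $(0,\min(s,\tilde s)]$, the difference $F_{\tilde\vartheta}-F_\vartheta$ therefore has a numerator of degree at most $2d$. This numerator is $O_p(\zeta_T)$ at the $2d+1$ left nodes, whose spacing is of order $\varepsilon_T$. By Lagrange interpolation it is $O_p(\zeta_T)$ on all of $[0,1]$. Thus $F_{\tilde\vartheta}-F_\vartheta=O_p(\zeta_T)$ on $(0,\min(s,\tilde s)]$.

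The right nodes give the same bound on $[\max(s,\tilde s),1)$. The bound therefore holds at both $s$ and $\tilde s$.

Away from the break, $A(A+B)^{-1}B=(A^{-1}+B^{-1})^{-1}$. Hence $F_{\tilde\vartheta}$ is largest at $\tilde s$, and $F_\vartheta(s)-F_\vartheta(x)\ge c|x-s|$. It follows that

$$c|\tilde s-s|\le F_\vartheta(s)-F_\vartheta(\tilde s)\le F_{\tilde\vartheta}(s)-F_{\tilde\vartheta}(\tilde s)+O_p(\zeta_T)\le O_p(\zeta_T).$$

In particular, $\tilde\tau-\tau=o_p(L)$.

*Step 2: the shape of $\Pi$ near $\tau$.* Uniformly for $|t-\tau|\le3L$, Proposition 3.1 gives

$$\hat\theta_{(0,t)}=\theta_1+O_p(T^{-1/3}),\qquad\hat\theta_{(t,T)}=\theta_2+O_p(T^{-1/3}). \tag{B.5}$$

Let $q_I(\phi)=2\phi'\tilde R_I-\phi'Q_I\phi$. Then

$$\Pi(t)=\max_{\phi_1,\phi_2}\big\{q_{(0,t)}(\phi_1)+q_{(t,T)}(\phi_2)\big\}.$$

For $t<\tau$, the objectives at $t$ and at $\tau$ differ by $q_{(t,\tau)}(\phi_2)-q_{(t,\tau)}(\phi_1)$. So $\Pi(t)-\Pi(\tau)$ lies between the values of this difference at the two maximisers.

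Insert (B.5) and $\tilde R_{(t,\tau)}=Q_{(t,\tau)}\theta_1+\sigma R_{(t,\tau)}$, and argue symmetrically for $t>\tau$. Uniformly for $|t-\tau|\le3L$, this gives

$$G(t)-G(\tau)=\beta_i(t-\tau)+O_p(1)\big\{\Xi_\tau(|t-\tau|)+|t-\tau|T^{-1/3}\big\}.$$

Here $\beta_1=-\delta'\Sigma_1\delta$ applies to the left of $\tau$, and $\beta_2=\delta'\Sigma_2\delta$ to the right.

It follows that $\hat\beta_i-\beta_i=O_p(T^{-1/3})$. Also, $uT^{-1/3}\le\sqrt{2u}$ for $u\le2L$. Hence there is a $Y_T=O_p(1)$ such that, with probability tending to one, the initial bracket contains $\tau$ and

$$e^*(u)\le Y_T\big\{\Xi_\tau(u)+\sqrt u\big\}\qquad\text{for all }u>0. \tag{B.6}$$

*Step 3: the iteration.* We have $H_0\ge L$ and $H_j=2^{r-j}\sqrt{H_{j-1}}$. Fix $y>0$ and an integer $i\ge0$.

The probability that (B.6) holds, $Y_T\le y$ and $e^*(2H_{j-1})>H_j$ is at most $Cy^24^{j-r}$. The sum of these probabilities over $j\le r-i$ is at most $Cy^24^{-i}$.

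Suppose that the initial bracket contains $\tau$ and that $e^*(2H_{j-1})\le H_j$ for all $j\le r-i$. By (B.1) and induction, every bracket up to number $r-i$ contains $\tau$. Each later step $j$ moves the estimate by at most $H_j$. Hence

$$|\hat\tau_r-\tau|\le2\sum_{l=0}^i4^{l+1}\exp(2^l),$$

a bound that does not depend on $T$. Choosing first $y$ and then $i$ large proves that $\hat\tau_r-\tau=O_p(1)$. ∎

### B.4. Proof of Proposition 4.3

Let $\mathbb P$ be the joint law when $\tau$ is uniform on $[T/3,2T/3]$.

*Step 1: an averaging bound.* Let $u_1,\dots,u_m$ be any points produced by the procedure. For $g>0$, $0<H\le T/3$ and either choice of sign,

$$\frac3T\int_{T/3}^{2T/3}\frac1H\int_0^HP_{\tau\pm h}\Big(\min_l|u_l-\tau|\le g\Big)\,dh\,d\tau\le\frac{4mg}H. \tag{B.7}$$

To see this, substitute $\tau^*=\tau\pm h$, which ranges over an interval of length at most $2T/3$. For each $\tau^*$ and each outcome, the values of $h$ for which the event occurs have measure at most $2mg$.

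*Step 2: a gap on one side prevents precise aiming.* Suppose that

$$g\ge1,\qquad H\ge1,\qquad 2(H+g)\le w\le T/12. \tag{B.8}$$

Let $u_1,\dots,u_m$ be chosen from the fits made so far. Let $F_+$ be the event that those earlier fits avoid $J_+=(\tau,\tau+w)$. Let $F_-$ be the event that they avoid $J_-=(\tau-w,\tau+g)$.

For $0<h\le H$, Proposition 3.3 applies to the pair $(\tau,\tau+h)$ with gap $J_+$. It also applies to the pair $(\tau-h,\tau)$ with gap $J_-$. Therefore

$$P_\tau\Big(F_\pm,\ \min_l|u_l-\tau|\le g\Big)\le P_{\tau\pm h}\Big(\min_l|u_l-\tau|\le g\Big)+C\Big(\frac{vH}{\sqrt w}+e^{-cg}\Big).$$

Averaging and using (B.7), we obtain

$$\mathbb P\Big(F_+\cup F_-,\ \min_l|u_l-\tau|\le g\Big)\le C\Big(\frac{mg}H+\frac{vH}{\sqrt w}+e^{-cg}\Big). \tag{B.9}$$

*Step 3: stages and scales.* Call one fit followed by a simultaneous batch of fits a *stage*. Put $n=r$ if $m\ge2$, and $n=\lfloor r/2\rfloor$ if $m=1$.

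After inserting redundant fits at a pilot point where necessary, the procedure consists of $n$ stages with batch sizes $m_j=m$, and then one last stage. The last stage is a single fit followed by the choice of $\hat\tau$, which we regard as a batch of size $m_{n+1}=1$.

Fix a small $\eta\in(0,1/2)$, and put $w_0=T/12$. For $j=1,\dots,n+1$, define

$$\eta_j=\eta\,2^{j-n-1},\qquad H_j=\frac{\eta_j\sqrt{w_{j-1}}}v,\qquad w_j=\frac{\eta_jH_j}{m_j}.$$

The numbers $\omega_j=v^2w_j$ satisfy $\omega_j=\eta_j^2\sqrt{\omega_{j-1}}/m_j$. Iteration gives

$$\omega_{n+1}\ge\frac{\eta^4\nu}{64},\qquad\text{where }\ \nu=N^{2^{-n-1}}m^{-1+2^{-n}}. \tag{B.10}$$

Note that $\rho(r,m)=v^{-2}\max(1,\nu)$. Let $M$ be a large constant.

*Step 4: the case $\omega_{n+1}\ge M$.* Since $\omega_{j-1}\ge\omega_j^2$ and $v\le C$, we have $w_j\ge cM^{2^{n+1-j}}$. Also,

$$w_j\le H_j\le w_{j-1}/\sqrt{\omega_{j-1}}.$$

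For large $M$, therefore, $(w,g,H)=(w_{j-1},w_j,H_j)$ satisfies (B.8) for every $j$.

Let $A_j$ be the event that all points chosen up to the end of stage $j$ are at distance at least $w_j$ from $\tau$. The event $A_0$ concerns only the pilot fits, and it is certain because $\varepsilon\le1/4$.

On $A_{j-1}$, both gaps are empty when the single fit of stage $j$ is chosen. By (B.9), the probability that $A_{j-1}$ holds and this fit falls within $w_j$ of $\tau$ is at most $C(\eta_j+e^{-cw_j})$.

Otherwise, the fit lies either to the left of $\tau$, leaving $J_+$ empty, or to the right of $\tau+w_j$, leaving $J_-$ empty. So (B.9) applies again, at the same scale, to the batch of stage $j$. Hence

$$\mathbb P(A_{j-1}\setminus A_j)\le C(\eta_j+e^{-cw_j}).$$

Summing over $j$ gives

$$\mathbb P(A_{n+1}^c)\le C\eta+C\sum_{i\ge0}\exp\big(-cM^{2^i}\big)\le\alpha,$$

provided that $\eta$ is small and $M$ is large in terms of $\alpha$. On $A_{n+1}$, inequality (B.10) yields

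$$|\hat\tau-\tau|\ge v^{-2}\max\big(M,\ \eta^4\nu/64\big)>c_\alpha\rho(r,m).$$

*Step 5: the case $\omega_{n+1}<M$.* Now (B.10) gives $\rho(r,m)\le C_\alpha v^{-2}$. Take $H=\eta^2v^{-2}$ and $g=\eta^3v^{-2}$. Since $N\ge1$, we have $H\le T/3$. Proposition 3.2 and (B.7) give

$$\mathbb P\big(|\hat\tau-\tau|\le g\big)\le4g/H+Cv\sqrt H\le C\eta\le\alpha .$$

Reducing $c_\alpha$ if necessary completes the proof. ∎

## Appendix C. Proof of Proposition 5.1

*Lower bound.* We may assume that $\kappa<1$. Fix an interior point $\theta$ of $\Theta$, a unit vector $\mathbf e$ and $\eta\in(0,1)$. Let $P^0$ be the law with constant parameter $\theta$.

For $u\in[S^2,T/S^2]$, put $v=\sqrt{S/u}$ and $g=\eta u/S$. Then $v^2g=\eta$ and $g\ge\eta S\to\infty$. Consider two alternatives, each with an associated gap $J$:

- the left alternative $(\theta_1,\theta_2,\tau)=(\theta+v\mathbf e,\ \theta,\ u)$, with $J=(g,\ uS/\eta)$;
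- the right alternative $(\theta,\ \theta+v\mathbf e,\ T-u)$, with $J=(T-uS/\eta,\ T-g)$.

For large $T$ both belong to $\mathrm H_1$, and each gap lies in its own half of $[0,T]$.

For the left alternative, $P^0$ is the law with the break at $0$. Move the break from $0$ to $g$ using Proposition 3.2, and then from $g$ to $u$ using Proposition 3.3. For the right alternative, move it in the same way from $T$ to $T-2g$, and then to $T-u$.

In both cases, the laws of $\{\mathcal F(t):t\notin J\}$ under $P^0$ and under the alternative $P^1$ differ by at most

$$C\Big(v\sqrt g+\frac{vu}{\sqrt{uS/\eta}}+e^{-cg}\Big)\le C\sqrt\eta+o(1),$$

uniformly in $u$. Applying this to the event that the test accepts without any fit in $J$, we get

$$P^1(\text{accept})\ge P^0(\text{accept})-P^0(\text{some fit lies in }J)-C\sqrt\eta-o(1). \tag{C.1}$$

Now choose the side by a fair coin, and choose $\log u$ uniformly on its range. A given point belongs to $J$ for at most one side, and for a set of values of $\log u$ of length at most $2\log(S/\eta)$. Under $P^0$, the fits do not depend on this choice. The average of $P^0(\text{some fit lies in }J)$ is therefore at most

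$$\frac{k\log(S/\eta)}{\log T-4\log S}\longrightarrow\kappa .$$

Averaging (C.1) gives $\liminf\mathcal R_T(k)\ge1-\kappa-C\sqrt\eta$. Now let $\eta\to0$.

*Upper bound.* Fix $\gamma\in(0,1/2)$. Take the points

$$t_j=\tfrac T2\,S^{-(2-2\gamma)j},\qquad j\ge0,\quad t_j\ge S^{\gamma/2},$$

together with their reflections $T-t_j$. Their number $n$ satisfies

$$n\le2+\frac{\log T}{(1-\gamma)\log S}\le CS .$$

Fit at all of them if $k\ge n$, and otherwise at a uniformly random subset of size $k$. Reject if, at some fitted point,

$$Z(t):=\sqrt{\min(t,T-t)}\;\big|\hat\theta_{(0,t)}-\hat\theta_{(t,T)}\big|>S^{\gamma/4}.$$

Call an interval $I$ within one regime *good* if $\Xi(I)\le S^{\gamma/8}|I|^{1/2}$. By Proposition 3.1, a given interval fails to be good with probability at most $C_qS^{-q\gamma/8}$.

Suppose that an interval has length $\ell\ge S^{\gamma/2}$ and is the union of at most two good intervals. For large $T$, its matrix $Q$ then has eigenvalues in $[c\ell,C\ell]$, and

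$$|Q^{-1}R|\le CS^{\gamma/8}\ell^{-1/2}.$$

Under $\mathrm H_0$, take $q>8/\gamma$. With probability tending to one, $[0,t]$ and $[t,T]$ are good for all $n$ points $t$. Then $Z(t)\le CS^{\gamma/8}$ at all of them, and the test accepts.

Under $\mathrm H_1$, suppose that $\tau\le T/2$; the other case is symmetric. Since $v\le C$, we have $\tau\ge cS$. Hence some grid point $t\le T/2$ satisfies

$$S^{-1+\gamma}\le t/\tau\le S^{1-\gamma}.$$

With probability tending to one, uniformly over $\mathrm H_1$, the intervals into which $t$ and $\tau$ divide $[0,T]$ are good. Then, up to an error of at most $CS^{\gamma/8}t^{-1/2}$,

$$\hat\theta_{(t,T)}-\hat\theta_{(0,t)}=\begin{cases}Q_{(t,T)}^{-1}Q_{(\tau,T)}\,\delta,&t\le\tau,\\[2pt] Q_{(0,t)}^{-1}Q_{(0,\tau)}\,\delta,&t>\tau.\end{cases}$$

The right side has norm at least $cv\min(1,\tau/t)$. Therefore

$$Z(t)\ge c\big\{v^2\tau\min(t/\tau,\tau/t)\big\}^{1/2}-CS^{\gamma/8}\ge cS^{\gamma/2}-CS^{\gamma/8}>S^{\gamma/4}.$$

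The point $t$ is fitted with probability $\min(1,k/n)$. It follows that

$$\limsup\mathcal R_T(k)\le\big(1-(1-\gamma)\kappa\big)_+.$$

Letting $\gamma\to0$ completes the proof. The positions were chosen in advance, which gives the last assertion. ∎
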